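# Functional Compression in Superposition: Algebraic Complexity at Limited Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks often have fewer latent dimensions than their task has features. We ask what a sensitivity-minimizing model computes when it is too narrow to hold a group's regular representation. For a factorization model with $n\times n$ matrices, Huh, Horesh and Jeong (2025) proved that the simplest quasigroups of order $n$ are the group isotopes, all of complexity $3n^2$. We let the matrix size $w$ vary. For every group of order $n$ and every width $w\ge n^{1/2+o(1)}$, we determine the complexity up to a factor $1+o(1)$ by an explicit formula in the character degrees. Below width $\sqrt n$, no exact factorization exists. For abelian groups the complexity is exactly $3n^2(n/w)^{2/3}$ whenever $\min(w,n-w)\ge n^{1/2+o(1)}$, and we classify all minimizers. They store the $n$ characters in superposition, on three tight frames whose interference cancels exactly. Limited width also changes which operations are simplest. Abelian groups become asymptotically the most complex groups, and at large prime orders, removing any fixed fraction of the width makes a non-group quasigroup simpler than every group.

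## 1 Introduction

Learning the table of a finite binary operation is a standard test of whether a model can acquire an exact rule (Power et al., 2022). Huh (2025) introduced a model for this task that assigns matrices to symbols and penalizes the sensitivity of its predictions to those matrices. Trained on a group table, it recovers the regular representation.

Recently, Huh, Horesh and Jeong (2025), henceforth HHJ, explained this behavior. They define the *algebraic complexity* of a table as the infimum of the sensitivity over exact fits. For a quasigroup of order $n$ it is at least $3n^2$. Equality holds precisely for group isotopes, and the minimizer is then the regular representation up to the symmetries of the model.

In that analysis the matrices have size $n$, which is exactly the dimension of the regular representation. A smaller model cannot use this solution. It also cannot discard an irreducible representation, because an exact fit needs every Fourier component of the table.

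In this work, we determine the price of reducing the width, the solutions that a narrow model selects, and whether it still prefers groups.

### 1.1 Background: Feasibility vs. Sensitivity at Limited Width

**Feasibility via Matrix Multiplication.** An exact fit of width $w$ is a restriction of the $w\times w$ matrix multiplication tensor. The border subrank of that tensor is $\lceil 3w^2/4\rceil$ (Strassen, 1987; Kopparty et al., 2020). It also restricts exactly to $w^{2-o(1)}$ independent scalar products, through the progression-free sets of Behrend (1946) and the triple systems of Ruzsa and Szemerédi (1978); see Alman and Błasiok (2023). The same device separates independent matrix products in fast multiplication algorithms (Coppersmith and Winograd, 1990; Cohn et al., 2005). Thus the existence of narrow fits for abelian groups is classical. These results do not bound the sensitivity of a fit from below.

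**Superposition.** Elhage et al. (2022) observed that narrow networks store features along non-orthogonal directions. Scherlis et al. (2022) described this by assigning each feature a fraction of a dimension, and Hänni et al. (2024) studied approximate computation with such features. Here the features are irreducible representations and the computation is exact. To our knowledge, the only earlier lower bound on the sensitivity at width $w<n$ is the floor $3n^2$, which HHJ's matrix AM–GM inequality gives at every width.

### 1.2 Our Contributions

Let $\mathcal H_w(Q)$ denote the complexity of a quasigroup $Q$ at width $w$.

- **A Width-Dependent Lower Bound (Section 3).** We prove $\mathcal H_w(G)\ge\Lambda_G(w)$ for every finite group and every width. The quantity $\Lambda_G(w)$ is the value of a convex program that divides the width among the irreducible representations.

- **Abelian Groups: Exact Superposition (Section 4).** For $w<n$ the bound is $3n^2(n/w)^{2/3}$, and we classify the factorizations that attain it. They exist when $\min(w,n-w)\ge n^{1/2+o(1)}$, and they do not exist when $\min(w,n-w)<\sqrt n$.

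- **All Groups: The Width Law (Section 5).** We prove $\mathcal H_w(G)=(1+o(1))\Lambda_G(w)$, uniformly over groups of order $n$ and widths $w\ge n^{1/2+o(1)}$. Each group has a critical width below which its complexity grows like $w^{-2/3}$. This width is $n$ for abelian groups, of order $n^{2/3}$ for $\mathrm{SL}_2(p)$, and $n^{1/2+o(1)}$ for symmetric groups.

- **Beyond Groups (Section 6).** For large primes $n$ and $n^{1/2+o(1)}\le w\le(1-\varepsilon)n$, the simplest quasigroup of order $n$ is not isotopic to a group.

## 2 Theoretical Framework

### 2.1 Modeling Framework

**Notation.** We write $\operatorname{tr}$ for the ordinary trace, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms, and $\langle x,y\rangle=x^\dagger y$. Matrix units are denoted $E_{ij}$. The index $\pi$ runs over the inequivalent irreducible unitary representations of a group $G$ of order $n$. Their degrees $d_\pi$ satisfy $\sum_\pi d_\pi^2=n$.

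**Width-$w$ Factorization.** A quasigroup $(Q,\circ)$ of order $n$ has structure tensor $\delta_{abc}=\mathbb I\{a\circ b=c\}$. A *width-$w$ factorization* $\Theta=(A,B,C)$ consists of slices $A_a,B_b,C_c\in\mathbb C^{w\times w}$ with
$$\tfrac1w\operatorname{tr}(A_aB_bC_c)=\delta_{abc}\qquad(a,b,c\in Q).$$
Its sensitivity is
$$\mathcal H(\Theta)=\frac1w\sum_{a\circ b=c}\big(\|A_aB_b\|_F^2+\|B_bC_c\|_F^2+\|C_cA_a\|_F^2\big).$$
Let $\mathcal H_w(Q)$ be the infimum, with value $\infty$ if no factorization exists. It is invariant under isotopy, and $\mathcal H_n(Q)$ is the algebraic complexity of HHJ. Another normalization of the trace would multiply all complexities at a given width by one constant.

The slices $A_a$ of a factorization are linearly independent. Hence $\mathcal H_w(Q)=\infty$ for $w<\sqrt n$.

### 2.2 Formal Definitions

**Definition 1 (Width Bound).** Let $\psi(r)=1/r$ for $0<r\le1$, let $\psi(m)=m^{-1/3}$ for positive integers $m$, and interpolate linearly between consecutive integers. For real $w>0$, put
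$$F_G(w)=\min\Big\{\sum_\pi d_\pi^{7/3}\psi(r_\pi)\ :\ r_\pi>0,\ \sum_\pi d_\pi r_\pi\le w\Big\},\qquad \Lambda_G(w)=3w^{1/3}n^{2/3}F_G(w).\tag{1}$$

The variable $r_\pi$ is an *effective multiplicity*. An integer value counts private copies of $\pi$. A value below one means that $\pi$ shares its dimensions with other representations.

The function $\psi$ is convex and decreasing, and $r\psi(r)$ is nondecreasing (Appendix A.1). Moreover,
$$\max\{r^{-1},r^{-1/3}\}\le\psi(r)\le r^{-1}+r^{-1/3},\qquad F_G(\theta w)\le\theta^{-1}F_G(w)\quad(0<\theta\le1).\tag{2}$$

**Definition 2 (Packing).** An *$(N,D)$-packing* consists of unit vectors $x_i,y_i,z_i\in\mathbb C^D$, for $1\le i\le N$, with two properties.

1. *Tightness:* $\sum_i x_ix_i^\dagger=\sum_i y_iy_i^\dagger=\sum_i z_iz_i^\dagger=(N/D)I$.
2. *No interference:* $\langle y_i,y_j\rangle\langle z_j,z_k\rangle\langle x_k,x_i\rangle=0$ unless $i=j=k$.

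Three orthonormal bases form an $(N,N)$-packing.

### 2.3 Model Symmetries and Fourier Reduction

Say that $\Theta$ *realizes* a tensor $S$ if $\operatorname{tr}(A_aB_bC_c)=S_{abc}$. Define its *energy* by
$$\mathcal E(\Theta)=\sum_{a,b}\|A_aB_b\|_F^2+\sum_{b,c}\|B_bC_c\|_F^2+\sum_{c,a}\|C_cA_a\|_F^2,$$
and let $\mathcal E_w(S)$ be the infimum over realizations of width $w$. In a quasigroup, each pair of indices lies in exactly one supported triple. Rescaling the slices by $w^{1/3}$ therefore gives $\mathcal H_w(Q)=w^{1/3}\mathcal E_w(\delta)$.

The identity
$$\sum_{a,b}\|A_aB_b\|_F^2=\operatorname{tr}\Big[\Big(\sum_aA_a^\dagger A_a\Big)\Big(\sum_bB_bB_b^\dagger\Big)\Big]\tag{3}$$
shows that $\mathcal E_w(S)$ is invariant under a unitary change of basis in each index of $S$. Scaling and block-diagonal sums give
$$\mathcal E_w(tS)=|t|^{4/3}\mathcal E_w(S),\qquad \mathcal E_{w+w'}(S+S')\le\mathcal E_w(S)+\mathcal E_{w'}(S').\tag{4}$$
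In particular, $\mathcal E_w(S)$ is nonincreasing in $w$.

Let $\langle d\rangle$ be the tensor realized by the $d\times d$ matrix units. The functions $u^\pi_{ij}=\sqrt{d_\pi/n}\,\pi_{ij}$ form an orthonormal basis of $\mathbb C^G$, and
$$\delta_{abc}=\frac1n\sum_\pi d_\pi\operatorname{tr}\pi(abc^{-1})=\sum_\pi\sqrt{\frac n{d_\pi}}\sum_{i,j,k}u^\pi_{ij}(a)\,u^\pi_{jk}(b)\,u^\pi_{ki}(c^{-1}).$$
Consequently,
$$\mathcal H_w(G)=w^{1/3}n^{2/3}\,\mathcal E_w(\Delta_G),\qquad \Delta_G:=\bigoplus_\pi d_\pi^{-1/2}\langle d_\pi\rangle.\tag{5}$$

## 3 The Pair Spectrum and a Width-Dependent Lower Bound

Collect all products $A_sB_t$ into a block matrix $K_{AB}=(A_sB_t)_{s,t}$. It is a block column times a block row, so its rank is at most $w$. The *pair matrix* $K=K_{AB}\oplus K_{BC}\oplus K_{CA}$ thus satisfies
$$\operatorname{rank}K\le3w,\qquad \|K\|_F^2=\mathcal E(\Theta).$$
We show that an exact fit forces $K$ to have large singular values $\sigma_i(K)$, and then use the rank constraint.

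**Lemma 1 (Pair Spectrum).** *Let $\Theta$ realize $\Delta_G$. There are finitely many numbers $u_{\pi,j}\ge0$, with $\sum_ju_{\pi,j}\ge1$ for each $\pi$, such that*
$$\sum_i\phi(\sigma_i(K))\ge3\sum_\pi d_\pi\sum_j\phi\big((d_\pi u_{\pi,j})^{2/3}\big)$$
*for every convex nondecreasing $\phi$ on $[0,\infty)$ with $\phi(0)=0$.*

*Proof Sketch.* Arrange the slices belonging to $\pi$ into three large matrices and place them in the block-cyclic matrix used by HHJ. The square of that matrix is a sum of diagonal blocks of $K$. Convexity and Weyl's inequality compare the singular values of $K$ with its eigenvalues. Appendix A.2 gives the proof. ∎

For $\lambda>0$, let $\phi_\lambda(t)=2\lambda t+\max\{t-\lambda,0\}^2$. This function is admissible in Lemma 1, and $\phi_\lambda(t)\le t^2+\lambda^2$.

**Lemma 2 (Scalar Allocation).** *If $d,\lambda>0$ and finitely many $u_j\ge0$ satisfy $\sum_ju_j\ge1$, then*
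$$\sum_j\phi_\lambda\big((du_j)^{2/3}\big)\ge\inf_{r>0}\big(d^{4/3}\psi(r)+\lambda^2r\big).$$

The proof is in Appendix A.3.

**Theorem 3 (Width-Dependent Lower Bound).** *For every finite group $G$ and every $w\ge1$, we have $\mathcal H_w(G)\ge\Lambda_G(w)$.*

*Proof.* Let $\Theta$ realize $\Delta_G$ at width $w$. Since $K$ has at most $3w$ nonzero singular values, the two lemmas give
$$\mathcal E(\Theta)\ge\sum_i\phi_\lambda(\sigma_i(K))-3w\lambda^2\ge3\Big[\sum_\pi\inf_{r>0}\big(d_\pi^{7/3}\psi(r)+\lambda^2d_\pi r\big)-\lambda^2w\Big].$$
The bracket is the Lagrange dual function of the program in (1), at multiplier $\lambda^2$. That program is convex and strictly feasible, and its dual function vanishes at $0$. The supremum over $\lambda>0$ is therefore $F_G(w)$. Now apply (5). ∎

## 4 Abelian Groups: Exact Computation in Superposition

To attain the bound, several representations must share dimensions without disturbing one another. Packings provide this.

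**Lemma 4 (Complement Symmetry).** *Let $1\le D<N$. An $(N,D)$-packing exists if and only if an $(N,N-D)$-packing exists. If they exist, then $\min(D,N-D)\ge\sqrt N$.*

*Proof.* The Gram matrix of a tight frame of $N$ unit vectors in $\mathbb C^D$ is $(N/D)\Pi$, where $\Pi$ is a rank-$D$ orthogonal projection with constant diagonal. Conversely, each such projection gives such a frame. Replacing $\Pi$ by $I-\Pi$, the Naimark complement, changes the rank to $N-D$ and preserves the zero pattern. This proves the equivalence.

Taking $k=j$ in Definition 2 shows that the matrices $x_iy_i^\dagger$ are orthonormal. Hence $N\le D^2$, and by symmetry $N\le(N-D)^2$. ∎

**Lemma 5 (Existence of Packings).** *There is an absolute constant $c_0>0$ such that an $(N,D)$-packing exists whenever*
$$\min(D,N-D)\ge R(N):=\sqrt N\exp\big(c_0\sqrt{\log 2N}\big).$$

*Proof Sketch.* We use a tight frame in which only vectors with nearby indices overlap. Its vectors are listed in three different orders, obtained by interleaving nine copies of the Ruzsa–Szemerédi construction. No three indices, unless all are equal, can be cyclically close in these orders. No divisibility of $N$ by $D$ is needed. See Appendix A.4. ∎

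**Lemma 6 (Private and Shared Blocks).**

*(a) For positive integers $d$ and $m$, we have $\mathcal E_{md}(d^{-1/2}\langle d\rangle)\le3d^{7/3}m^{-1/3}$.*

*(b) If an $(N,D)$-packing exists and $d_1,\dots,d_N\le\bar d$ are positive integers, then*
$$\mathcal E_{D\bar d}\Big(\bigoplus_{s=1}^N d_s^{-1/2}\langle d_s\rangle\Big)\le3\bar d^{\,7/3}N^2/D.$$

*Proof.* For (a), use $(m\sqrt d)^{-1/3}I_m\otimes E_{ij}$ in all three factors. The energy is $3md^3(m\sqrt d)^{-4/3}$.

For (b), use $\bar d\times\bar d$ matrix units, and for $i,j\le d_s$ put
$$A^s_{ij}=d_s^{-1/6}x_sy_s^\dagger\otimes E_{ij},\qquad B^s_{ij}=d_s^{-1/6}y_sz_s^\dagger\otimes E_{ij},\qquad C^s_{ij}=d_s^{-1/6}z_sx_s^\dagger\otimes E_{ij}.$$
The absence of interference makes these slices realize the direct sum. By tightness, both sums on the right of (3) are at most $\bar d^{\,2/3}(N/D)I$ in the positive semidefinite order. Each of the three parts of the energy is therefore at most $D\bar d\cdot\bar d^{\,4/3}(N/D)^2$. ∎

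**Theorem 7 (Abelian Minimizers).** *Let $G$ be abelian of order $n$, and let $1\le w<n$. Every width-$w$ factorization satisfies*
$$\mathcal H(\Theta)\ge3n^2(n/w)^{2/3}.$$
*Equality holds if and only if there is an $(n,w)$-packing, indexed by the characters $\chi$ of $G$, such that*
$$A_a=\gamma\sum_\chi\chi(a)\,x_\chi y_\chi^\dagger,\qquad B_b=\gamma\sum_\chi\chi(b)\,y_\chi z_\chi^\dagger,\qquad C_c=\gamma\sum_\chi\overline{\chi(c)}\,z_\chi x_\chi^\dagger,\tag{6}$$
*where $\gamma=(w/n)^{1/3}$. Such factorizations exist if $\min(w,n-w)\ge R(n)$. They do not exist if $\min(w,n-w)<\sqrt n$.*

*Proof Sketch.* Equality in the spectral argument forces each Fourier slice to be a rank-one matrix plus a remainder. The energy then forces the rank-one parts to form tight frames and the remainders to vanish. Lemmas 4 and 5 give the two ranges. The proof is in Appendix A.5. ∎

**Remark.** At full width, HHJ's minimizers satisfy $A_aB_b=C_{a\circ b}^\dagger$. In (6), the product $A_aB_b$ is not even a function of $a\circ b$. Its Fourier coefficient at $(\chi,\chi')$ is $\gamma^2\langle y_\chi,y_{\chi'}\rangle x_\chi z_{\chi'}^\dagger$. This is nonzero for some $\chi\ne\chi'$, since $n$ unit vectors in $\mathbb C^w$ cannot be orthogonal. These cross terms are exactly invisible to the readout $C$.

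## 5 All Groups: Character Degrees Determine the Complexity

Put $\eta=\exp(-\sqrt{\log n})$ and
$$w_0(n)=\eta^{-3}R(n)=n^{1/2+o(1)}.$$

**Theorem 8 (Width Law).** *For all sufficiently large $n$, every group $G$ of order $n$, and every $w\ge w_0(n)$,*
$$\Lambda_G(w)\le\mathcal H_w(G)\le(1+O(\eta))\,\Lambda_G(w).$$
*The implied constant is absolute.*

*Proof Sketch.* Take an optimal allocation in (1). Representations with $r_\pi\ge1$ receive private copies. The others are sorted into classes of nearly equal degree, and each class shares one packing. Rounding costs only $O(\eta w)$ dimensions. See Appendix A.6. ∎

One number describes the law up to a constant factor. Define the *critical width*
$$w^*(G)=\zeta^3/n^2,\qquad \zeta=\sum_\pi d_\pi^{5/3}.$$

**Corollary 9 (Critical Width).** *For every $G$ and $w$,*
$$1\le\frac{\Lambda_G(w)}{3n^2\max\{1,(w^*(G)/w)^{2/3}\}}\le4.$$
*If $w\le\zeta/\max_\pi d_\pi^{2/3}$, then $\Lambda_G(w)=3n^2(w^*(G)/w)^{2/3}$. For every $w\le n$, we have $\Lambda_G(w)\le3n^2(n/w)^{2/3}$, with equality for abelian groups.*

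*Proof.* Use the two lower bounds on $\psi$ in (2). Cauchy–Schwarz gives $F_G(w)\ge\zeta^2/w$. Hölder's inequality, applied to
$$n=\sum_\pi(d_\pi^{7/3}r_\pi^{-1/3})^{3/4}(d_\pi r_\pi)^{1/4},$$
gives $F_G(w)\ge n^{4/3}w^{-1/3}$. Conversely, the allocation $r_\pi=\frac w2(d_\pi/n+d_\pi^{2/3}/\zeta)$ gives
$$F_G(w)\le2\zeta^2/w+2^{1/3}n^{4/3}w^{-1/3}.$$
These bounds prove the first claim.

In the range of the second claim, $r_\pi=wd_\pi^{2/3}/\zeta$ is at most one and attains $\zeta^2/w$. Finally, $r_\pi=d_\pi$ gives $F_G(n)\le n$, so (2) gives $F_G(w)\le n^2/w$ for $w\le n$. For abelian groups, $\zeta=n$. ∎

Thus abelian groups are asymptotically the most complex groups at every width $w_0(n)\le w\le n$. They are also the only groups with $w^*=n$.

For $\mathrm{SL}_2(p)$, every nontrivial degree is of order $p$, so $w^*\asymp n^{2/3}$. If $G$ has $k$ conjugacy classes, Hölder's inequality gives $\sqrt n\le w^*\le\sqrt{nk}$. Symmetric groups therefore have $w^*=n^{1/2+o(1)}$, and their complexity stays $O(n^2)$ almost down to the feasibility threshold.

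## 6 Beyond Groups: Limited Width Reverses the Preference

A table close to that of a group with large representations inherits its low complexity. Such tables exist at every large order, including orders whose only group is cyclic.

**Theorem 10 (Simpler Than Every Group).** *There are quasigroups $Q_n$ of order $n$ such that, as $n\to\infty$,*
$$\mathcal H_w(Q_n)\le3n^2\Big(1+o\big((n/w)^{2/3}\big)\Big)$$
*uniformly for $2w_0(n)\le w\le n$. In particular, fix $\varepsilon>0$. For all sufficiently large primes $n$ and all $2w_0(n)\le w\le(1-\varepsilon)n$, every group isotope $G$ of order $n$ satisfies*
$$\frac{\mathcal H_w(Q_n)}{\mathcal H_w(G)}\le(w/n)^{2/3}+o(1)<1.$$

*Proof Sketch.* Start from the product of a small Heisenberg group and a cyclic group, with order just below $n$. Add the missing elements by prolongation along transversals (Dénes and Keedwell, 1974). The altered entries can be fitted with negligible width and sensitivity. Appendix A.7 gives the proof. ∎

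## 7 Conclusion

We have determined, asymptotically, the algebraic complexity of every finite group at every width from $n^{1/2+o(1)}$ upward. One convex cost governs the answer. A representation with $m$ private copies costs a multiple of $m^{-1/3}$, while one with a fractional share $r$ costs the same multiple of $1/r$. For abelian groups the formula is exact at almost all widths below $n$, and the minimizers correspond to packings.

**Broader ML Implications.** Sensitivity minimization alone can select superposition, with no sparsity assumption and no reconstruction error. Also, an ordering of tasks by this complexity depends on the size of the model. Modular addition is as simple as possible at width $n$, but it is asymptotically the hardest group task for a narrower model.

**Limitations and Future Work.** Our results concern global optima over $\mathbb C$ for fully observed tables, and they make no claim about training dynamics. For $\sqrt n\le w<w_0(n)$ we do not determine the complexity of general groups. We also do not know whether every $(N,D)$-packing has $N=o(D^2)$. For packings made of coordinate vectors, this is the theorem of Ruzsa and Szemerédi (1978). Finally, Theorem 10 shows that the simplest quasigroup need not be a group isotope, but it does not identify that quasigroup.

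## Appendix A: Deferred Proofs

### A.1 Properties of $\psi$

The chord slopes of $r^{-1/3}$ increase, and the first exceeds $-1$. Hence $\psi$ is convex and decreasing. Chords lie above the graph of $r^{-1/3}$, which gives the lower bound in (2).

The upper bound is clear for $r\le1$. For $m\le r\le m+1$ with $m\ge1$,
$$\psi(r)\le m^{-1/3}\le r^{-1/3}+\tfrac13m^{-4/3}\le r^{-1/3}+r^{-1}.$$

The function $r\psi(r)$ is constant on $(0,1]$. On $[m,m+1]$ its derivative is smallest at the right endpoint, where it equals
$$(m+2)(m+1)^{-1/3}-(m+1)m^{-1/3}.$$
This is nonnegative because $(1+1/m)^{1/3}\le1+1/(3m)\le1+1/(m+1)$. Thus $\psi(\theta r)\le\psi(r)/\theta$ for $0<\theta\le1$. Scaling an allocation by $\theta$ proves the last inequality in (2).

### A.2 Proof of Lemma 1: Pair Spectrum

Write $\Phi(X)=\sum_i\phi(\sigma_i(X))$. We use two standard consequences of weak majorization (Bhatia, 1997, Chapters II and IV).

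1. By Ky Fan's inequalities, $\Phi$ is convex and unitarily invariant. It therefore does not increase when the off-diagonal blocks of a matrix are set to zero.
2. By Weyl's majorant theorem, $\sum_i\phi(|\mu_i|)\le\Phi(X)$, where $\mu_i$ are the eigenvalues of $X$.

Denote the slices by $A^\pi_{ij},B^\pi_{ij},C^\pi_{ij}$. For each $\pi$, form the $d_\pi w\times d_\pi w$ block matrices $X_\pi=(A^\pi_{ij})$, $Y_\pi=(B^\pi_{ij})$ and $Z_\pi=(C^\pi_{ij})$. Since $\Theta$ realizes $\Delta_G$,
$$\operatorname{tr}(X_\pi Y_\pi Z_\pi)=d_\pi^3\cdot d_\pi^{-1/2}=d_\pi^{5/2}.$$
Let $\nu_{\pi,j}$ be the eigenvalues of this product, and put $u_{\pi,j}=|\nu_{\pi,j}|/d_\pi^{5/2}$. Then $\sum_ju_{\pi,j}\ge1$.

Let $K_{\pi,j}=(A^\pi_{ij}B^\pi_{jk})_{i,k}$. As $(\pi,j)$ varies, these submatrices of $K_{AB}$ occupy disjoint rows and disjoint columns. Also $X_\pi Y_\pi=\sum_jK_{\pi,j}$. The first fact gives
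$$\Phi(K_{AB})\ge\sum_{\pi,j}\Phi(K_{\pi,j})\ge\sum_\pi d_\pi\,\Phi(X_\pi Y_\pi/d_\pi).$$
The same holds for the other two pairs. Now put
$$M_\pi=\begin{pmatrix}0&X_\pi&0\\0&0&Y_\pi\\Z_\pi&0&0\end{pmatrix}.$$
The singular values of $M_\pi^2$ are those of $X_\pi Y_\pi$, $Y_\pi Z_\pi$ and $Z_\pi X_\pi$ together. The matrix $M_\pi^3$ is block diagonal, and each of its three blocks has eigenvalues $\nu_{\pi,j}$. Hence the eigenvalues of $M_\pi^2$ have moduli $|\nu_{\pi,j}|^{2/3}$, each listed three times. The second fact gives
$$\Phi(K)\ge\sum_\pi d_\pi\,\Phi(M_\pi^2/d_\pi)\ge3\sum_\pi d_\pi\sum_j\phi\big(|\nu_{\pi,j}|^{2/3}/d_\pi\big).\tag{7}$$
Finally, $|\nu_{\pi,j}|^{2/3}/d_\pi=(d_\pi u_{\pi,j})^{2/3}$. ∎

### A.3 Proof of Lemma 2: Scalar Allocation

Put $x=d/\lambda^{3/2}$ and $v_j=xu_j$. Then $\phi_\lambda((du_j)^{2/3})=\lambda^2f(v_j)$, where
$$f(v)=\begin{cases}2v^{2/3},&0\le v\le1,\\1+v^{4/3},&v\ge1.\end{cases}$$
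We must show that $\sum_jf(v_j)\ge\inf_r(x^{4/3}\psi(r)+r)$. Since $f$ is increasing, we may assume that $(v_j)$ minimizes the left side on the simplex $\sum_jv_j=x$.

The function $f$ is continuously differentiable on $(0,\infty)$. It satisfies $f''<-4/9$ on $(0,1)$ and $f''\le4/9$ on $(1,\infty)$. Suppose that one coordinate $v$ lies in $(0,1)$ and another coordinate $v'$ is positive. Then $t\mapsto f(v+t)+f(v'-t)$ is strictly concave near $0$, which contradicts minimality. Two cases remain.

- There is a single positive coordinate, equal to $x<1$. The sum is $2x^{2/3}$, which equals $x^{4/3}\psi(r)+r$ at $r=x^{2/3}$.
- There are $m$ positive coordinates, all at least $1$. By convexity, the sum is at least $m+x^{4/3}m^{-1/3}$, which equals $x^{4/3}\psi(r)+r$ at $r=m$. ∎

### A.4 Proof of Lemma 5: Existence of Packings

By Lemma 4, we may assume that $\rho:=N/D\ge2$. Taking $c_0$ large also makes $D$ larger than any given constant.

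**A banded tight frame.** This step is the spectral tetris construction of Casazza et al. (2011). Let $e_1,\dots,e_D$ be the standard basis. For $1\le r<D$, put $j_r=\lceil r\rho\rceil$ and $\theta_r=(r\rho-j_r+1)/2\in(0,\frac12]$. Define
$$f_{j_r}=\sqrt{\theta_r}\,e_r+\sqrt{1-\theta_r}\,e_{r+1},\qquad f_{j_r+1}=\sqrt{\theta_r}\,e_r-\sqrt{1-\theta_r}\,e_{r+1}.$$
Since $\rho\ge2$, these pairs of indices are disjoint and lie in $\{1,\dots,N\}$. For every other $j$, put $f_j=e_{\lceil j/\rho\rceil}$.

The off-diagonal terms of $\sum_jf_jf_j^\dagger$ cancel within each pair. A pair contributes to the $s$th diagonal entry the length of $[j_r-1,j_r+1]\cap[(s-1)\rho,s\rho]$. An unpaired vector $f_j$ contributes the length of $[j-1,j]\cap[(s-1)\rho,s\rho]$. Hence $\sum_jf_jf_j^\dagger=\rho I$.

The $s$th coordinate of $f_j$ can be nonzero only if $(s-1)\rho\le j<s\rho+2$. Therefore
$$\langle f_j,f_{j'}\rangle\ne0\quad\Longrightarrow\quad|j-j'|<\rho+2.\tag{8}$$

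**An index set of size $N$.** Put $m=\lfloor D/23\rfloor$ and $L=\lfloor N/(9m)\rfloor$. Since $N/(9m)\ge\frac52\rho\ge\rho+3$, we have $L\ge\rho+2$. Since $m\ge D/46$, we also have $L+1\le6N/D$.

Behrend (1946) gives an absolute constant $c_1$ with the following property. Every interval $\{1,\dots,M\}$ has a subset of size at least $M\exp(-c_1\sqrt{\log2M})$ in which $s'+s''=2s$ implies $s=s'=s''$.

Apply this with $M=\lfloor m/2\rfloor\ge D/100$. For large $c_0$, the hypothesis gives $D^2\ge600N\exp(c_1\sqrt{\log2N})$. We obtain such a set $S$ of size $L+1$. Choose $S'\subset S$ of size $L$. Since $9mL\le N<9m(L+1)$, there is a set $\mathcal I$ of size $N$ with
$$\mathbb Z_9\times\mathbb Z_m\times S'\subseteq\mathcal I\subseteq\mathbb Z_9\times\mathbb Z_m\times S.$$

**Three orders.** Write $[\cdot]_m$ for the least nonnegative residue. For $\alpha=0,1,2$, define
$$\ell_\alpha(t,g,s)=9\,[g+\alpha s]_m+[2^{-\alpha}t]_9\in\{0,\dots,9m-1\},$$
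where $2^{-\alpha}$ is taken modulo $9$. Each value is taken once for every $s\in S'$, hence at least $L$ times on $\mathcal I$.

List $\mathcal I$ in nondecreasing order of $\ell_\alpha$, and assign $f_1,\dots,f_N$ in that order. Call the resulting frames $(y_i)$, $(z_i)$ and $(x_i)$ for $\alpha=0,1,2$, respectively. All three are tight. If the $\ell_\alpha$-values of two indices differ by at least two, then at least $L$ indices lie between them. By (8), their vectors in that frame are orthogonal.

**No interference.** Suppose that $\langle y_i,y_j\rangle\langle z_j,z_k\rangle\langle x_k,x_i\rangle\ne0$. Then
$$\epsilon_0=\ell_0(i)-\ell_0(j),\qquad\epsilon_1=\ell_1(j)-\ell_1(k),\qquad\epsilon_2=\ell_2(k)-\ell_2(i)$$
all lie in $\{-1,0,1\}$. Since $2^\alpha\ell_\alpha(t,g,s)\equiv t\pmod9$, the integer $\epsilon_0+2\epsilon_1+4\epsilon_2$ is divisible by $9$. Its absolute value is at most $7$, so it is zero. Parity then forces $\epsilon_0=\epsilon_1=\epsilon_2=0$.

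Write $i=(t_i,g_i,s_i)$, and similarly for $j$ and $k$. We obtain $t_i=t_j=t_k$ and, modulo $m$,
$$g_i\equiv g_j,\qquad g_j+s_j\equiv g_k+s_k,\qquad g_k+2s_k\equiv g_i+2s_i.$$
Adding these gives $s_j+s_k\equiv2s_i$. Both sides lie in $[2,m]$, so they are equal. Hence $s_i=s_j=s_k$, and then $i=j=k$. ∎

### A.5 Proof of Theorem 7: Abelian Minimizers

The inequality follows from Theorem 3 and Corollary 9. By (5), equality is equivalent to the Fourier slices $A_i,B_i,C_i$ satisfying
$$\operatorname{tr}(A_iB_jC_k)=\mathbb I\{i=j=k\},\qquad\mathcal E=3n^2/w.$$
Undoing the transform and the scalings turns the slices $x_iy_i^\dagger$, $y_iz_i^\dagger$, $z_ix_i^\dagger$ into (6). For a packing, these slices have energy $3n^2/w$ by (3). It remains to prove that every equality case has this form.

**Equality in the spectral bound.** The rank bound gives $\|K\|_1\le\sqrt{3w}\,\|K\|_F=3n$. On the other hand, (7) with $\phi(t)=t$ gives
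$$\|K\|_1\ge\sum_i\|M_i^2\|_1\ge3\sum_i\sum_j|\nu_{i,j}|^{2/3}\ge3\sum_i\Big(\sum_j|\nu_{i,j}|\Big)^{2/3}\ge3n.$$
All these inequalities are therefore equalities. Thus $A_iB_iC_i$ has exactly one nonzero eigenvalue, counted with multiplicity, and it equals $1$. Also $\|M_i^2\|_1$ equals the sum of the moduli of the eigenvalues of $M_i^2$.

The last property forces $M_i^2$ to be normal. Indeed, multiply its Schur form by a diagonal unitary that makes the diagonal nonnegative. The resulting triangular matrix has trace equal to its trace norm. It is therefore positive semidefinite, and hence diagonal.

**Rank-one parts.** Fix $i$ and drop it from the notation. The normal matrix $M^2$ has three nonzero eigenvalues, all cube roots of unity. Hence $P=M^6$ is an orthogonal projection, and $M^2$ is unitary on its range.

The matrix $P$ is block diagonal, with blocks $(ABC)^2$, $(BCA)^2$ and $(CAB)^2$. Each block has exactly one nonzero eigenvalue. Thus $P=xx^\dagger\oplus yy^\dagger\oplus zz^\dagger$ for unit vectors $x,y,z$. The relation $MP=PM$ gives
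$$A=\alpha_1xy^\dagger+A',\qquad B=\alpha_2yz^\dagger+B',\qquad C=\alpha_3zx^\dagger+C',$$
where $A'y=0$ and $x^\dagger A'=0$, and cyclically for $B'$ and $C'$.

Unitarity of $M^2$ on the range of $P$ gives $|\alpha_1\alpha_2|=|\alpha_2\alpha_3|=|\alpha_3\alpha_1|=1$, so each $\alpha_s$ has modulus one. Since $ABCx=\alpha_1\alpha_2\alpha_3x$, their product is $1$. Changing the phases of $y$ and $z$ makes all three equal to $1$.

**Tightness and vanishing of the remainders.** Restore the index and put $V=\sum_iy_iy_i^\dagger$, so that $\operatorname{tr}V=n$. Then
$$\sum_iA_i^\dagger A_i=V+V_A,\qquad\sum_iB_iB_i^\dagger=V+V_B,$$
where $V_A=\sum_iA_i'^\dagger A_i'$ and $V_B=\sum_iB_i'B_i'^\dagger$ are positive semidefinite. By (3),
$$\sum_{i,j}\|A_iB_j\|_F^2\ge\operatorname{tr}V^2+\operatorname{tr}\big(V(V_A+V_B)\big)\ge n^2/w.$$
Here $\operatorname{tr}V^2\ge n^2/w$ is the frame potential bound, with equality only for $V=(n/w)I$ (Benedetto and Fickus, 2003). The other two parts of the energy obey the same estimate, and the total is $3n^2/w$. Hence all three frames are tight and all remainders vanish. Exact reconstruction is now the second condition of Definition 2.

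The final two assertions follow from Lemmas 5 and 4. ∎

### A.6 Proof of Theorem 8: Width Law

The lower bound is Theorem 3. For the upper bound, let $(r_\pi)$ be optimal in (1) for a budget $w'<w$, to be chosen below.

**Private copies.** Suppose that two coordinates are non-integers greater than one. The objective is locally affine in both. We can move them, without changing the budget or increasing the objective, until one becomes an integer. After repeating this, at most one such coordinate remains. Rounding it up lowers the objective and uses at most $\sqrt n$ further dimensions.

Every $r_\pi\ge1$ is now an integer. Lemma 6(a) realizes its summand of $\Delta_G$ with width $d_\pi r_\pi$ and energy $3d_\pi^{7/3}\psi(r_\pi)$.

**Shared blocks.** Sort the representations with $r_\pi<1$ into classes according to the interval $[(1+\eta)^j,(1+\eta)^{j+1})$ containing $d_\pi$. Since $d_\pi\le\sqrt n$, there are at most $1+\eta^{-1}\log n$ classes.

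Consider a class with $N$ members, largest degree $\bar d$, and total share $s=\sum r_\pi<N$. Let $D_1=\lceil\max\{s,R(N)\}\rceil$. Put $D=D_1$ if $D_1\le N-R(N)$, and $D=N$ otherwise. In both cases an $(N,D)$-packing exists, and
$$s\le D\le s+3R(N).$$
Lemma 6(b) realizes the class with energy at most
$$3\bar d^{\,7/3}N^2/s\le3\bar d^{\,7/3}\sum r_\pi^{-1}\le3(1+\eta)^{7/3}\sum d_\pi^{7/3}\psi(r_\pi),$$
where the sums run over the class. Since $N\bar d^{\,2}\le(1+\eta)^2n$, we have $\bar dR(N)\le2R(n)$. The width used is therefore
$$D\bar d\le(1+\eta)\sum d_\pi r_\pi+6R(n).$$

**Assembly.** By (4), these pieces realize $\Delta_G$ with energy at most $3(1+\eta)^{7/3}F_G(w')$. Their total width is at most
$$(1+\eta)w'+\sqrt n+6(1+\eta^{-1}\log n)R(n)\le(1+\eta)w'+O(\eta w).$$
The last step uses $R(n)\le\eta^3w$ and $\eta\log n=O(1)$.

Choose $w'=(1-c_2\eta)w$ with a sufficiently large absolute constant $c_2$. For large $n$ this is positive, and the total width is at most $w$. By (2), $F_G(w')\le(1+O(\eta))F_G(w)$. Equation (5) completes the proof. ∎

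### A.7 Proof of Theorem 10: Simpler Than Every Group

**Construction.** Let $q$ be the largest power of $3$ with $q\le\log n$. Write $n=n'+k$, where $n'=mq^3$, $m$ is odd, and $0\le k<2q^3$. Let $\Gamma$ be the product of $\mathbb Z_m$ and the Heisenberg group over $\mathbb F_q$. The latter has $q^2$ linear characters and $q-1$ irreducible representations of degree $q$. Hence
$$\frac1{n'}\sum_\pi d_\pi^{4/3}\le2q^{-2/3}.\tag{9}$$

The order $n'$ of $\Gamma$ is odd, so squaring is a bijection of $\Gamma$. Fix distinct $h_1,\dots,h_k\in\Gamma$. For each $t$, the cells $(g,gh_t)$ contain the distinct symbols $g^2h_t$. They form $k$ disjoint transversals.

Add symbols $\infty_1,\dots,\infty_k$, and define
$$g\circ gh_t=\infty_t,\qquad g\circ\infty_t=g^2h_t,\qquad\infty_t\circ gh_t=g^2h_t,\qquad\infty_s\circ\infty_t=\infty_{s+t\bmod k}.$$
Keep all other products of $\Gamma$. Each displaced symbol reappears once in its row and once in its column, and the new rows and columns have no repetitions. This defines a quasigroup $Q_n$.

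**Fitting the correction.** The tensor $\delta_{Q_n}-\delta_\Gamma$ is a sum of three kinds of terms.

1. There are $k$ negatives of transversals. Up to sign and relabeling, each is a diagonal tensor of size $n'$. Put $D=\lfloor w/\log^4n\rfloor$. For large $n$, we have $R(n')\le D\le n'-R(n')$. Lemmas 5 and 6(b) realize each term with width $D$ and energy at most $3n^2/D$.
2. There are $3k$ tensors with one index fixed and a matching of size $n'$ between the other two. Put $p=\lceil\sqrt n\rceil$. Use $I_p$ for the fixed index and distinct pairs $E_{ij},E_{ji}$ for the matched indices. Each term has width $p$ and energy at most $p^3+2p^2$.
3. If $k>0$, there is the table of $\mathbb Z_k$. Its regular representation gives width $k$ and energy $3k^{5/3}$.

Since $k\le2\log^3n$ and $w\ge2w_0(n)$, the total width is $O(w/\log n)$. The total energy, multiplied by $w^{1/3}$, is
$$O\big(n^2w^{-2/3}\log^7n+n^{11/6}\log^3n\big)=o(n^2).$$

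**Fitting the group.** The remaining width is $w'=(1-o(1))w\ge w_0(n')$. By (4) and Theorem 8,
$$\mathcal H_w(Q_n)\le(1+o(1))\,\Lambda_\Gamma(w')+o(n^2).$$
Take $r_\pi=w'd_\pi/n'$ in (1). Then (2) and (9) give
$$\Lambda_\Gamma(w')\le3n'^2\Big(1+2\big(n'/(qw')\big)^{2/3}\Big).$$
Since $q\to\infty$ and $w\le n$, this proves the first assertion.

If $n$ is prime, every group isotope $G$ of order $n$ is isotopic to $\mathbb Z_n$. Theorem 7 gives $\mathcal H_w(G)=3n^2(n/w)^{2/3}$ in the stated range. Dividing proves the second assertion. ∎
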